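\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\SW}{\operatorname{SW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stability and Welfare in Budget-Feasible Coalition Formation:\\
A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator of clustered federated learning can use pairwise payments to guide participants toward stable coalitions. Hasan proved that, when these payments are symmetric and affordable, better responses started from an approximate correlation clustering end at a Nash-stable partition with an explicit welfare guarantee. We give a shorter, self-contained proof of the full theorem. It rests on one identity: a participant's utility and the weight of its agreeing pairs differ by a constant. Comparing the identity before and after a move gives convergence, and summing it over participants gives the welfare bound. The argument needs no auxiliary potential and no intermediate lemma. Separately, we show that the bound is attained whenever it is positive, even with nonnegative coalition surplus, and that a coalition-level slack condition does not improve the price of stability. This answers two questions left by Hasan.
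\end{abstract}

\section{Introduction}

In clustered federated learning, data owners are divided into groups and each group trains a separate model. A coordinator pays the owners out of the value that these models create. Owners who are free to change groups follow their own payoffs, so the coordinator needs to know whether the changes stop and how much value remains when they do.

Hasan \cite{Hasan} answers both questions for symmetric pairwise allocations. The main result there is the welfare guarantee for approximation followed by stabilization \cite[Theorem~6.5]{Hasan}. It builds on the exact-potential theorem \cite[Theorem~5.3]{Hasan} and contains the additive welfare guarantee \cite[Theorem~5.8]{Hasan} as a special case. The original proof introduces a potential $P_v$ and relates it, by three separate calculations, to unilateral moves, to social welfare, and to the correlation-clustering objective. We show that one calculation, made at a single participant, is enough.

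This note has three contributions.
\begin{enumerate}
\item It proves convergence and the welfare guarantee together, directly from the definitions and with the original constants (Theorem~\ref{thm:main}).
\item It shows that the guarantee is attained for all parameter values at which it is positive, on instances where no coalition has negative surplus (Proposition~\ref{prop:tight}).
\item It shows that the price-of-stability bound $1/(1-\delta)$ remains tight when relative slack is bounded in every coalition (Proposition~\ref{prop:coalition}).
\end{enumerate}
The first item is the purpose of the note and does not depend on the other two.

\section{Related Work}

The economic model and the guarantee reproved here are Hasan's \cite{Hasan}, and we know of no other proof of that guarantee. Convergence in symmetric additively separable hedonic games goes back to Bogomolnaia and Jackson \cite{BJ}. Monderer and Shapley \cite{MS} developed exact potentials, and Anshelevich et al.\ \cite{ADK} used a potential to bound the quality of the equilibrium reached from a good starting point.

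The agreement objective comes from correlation clustering \cite{BBC}. Games that pay each vertex the weight of its agreeing edges were studied by Hoefer \cite{Hoefer}, by Feldman, Lewin-Eytan and Naor \cite{FLN}, and by Feldman and Friedler \cite{FF}. Our proof reads Hasan's game as one of these, with each payoff shifted by a constant. Such shifts are standard, and we claim no novelty for this one.

At the level of whole partitions, the equivalence of total utility and agreement appears in \cite{ABS,BKKZ}. Approximation ratios have been carried across a constant shift by Dinh, Li and Thai \cite{DLT} for modularity and by Bullinger et al.\ \cite{Bul} for hedonic welfare. The saving in this note comes from applying the shift to each participant, where it serves for both the dynamics and the budget accounting.

\section{Economic and Hedonic Model}

We use the definitions of \cite{Hasan}. The learning process enters only through the surplus function, which may be arbitrary.

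\subsection{Surplus, utilities, and slack}

Let $\N$ be a finite set of participants. Each nonempty $S\subseteq\N$ has a real surplus $W(S)$. A \emph{symmetric pairwise allocation} consists of real numbers $v_{ij}=v_{ji}$ and gives participant $i\in S$ the utility
\[
U_i(S)=\sum_{j\in S\setminus\{i\}}v_{ij}.
\]
For a partition $\Pi$ of $\N$, write $U_i(\Pi)$ for the utility of $i$ in its own coalition. The coordinator keeps the \emph{slack} $r_v(S)=W(S)-\sum_{i\in S}U_i(S)$. Social welfare and total slack are
\[
\SW(\Pi)=\sum_{S\in\Pi}W(S),
\qquad
R_v(\Pi)=\sum_{S\in\Pi}r_v(S)=\SW(\Pi)-\sum_{i\in\N}U_i(\Pi).
\]
The allocation is \emph{weakly budget feasible} if $r_v(S)\geq0$ for all nonempty $S$.

\subsection{Stability and agreement}

In a \emph{move}, one participant leaves its coalition and either joins another or stands alone. The move is a \emph{strict better response} if it raises the mover's utility. A partition is \emph{Nash stable} if it admits no strict better response.

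A pair $\{i,j\}$ has \emph{weight} $|v_{ij}|$ and is \emph{negative} if $v_{ij}<0$. A negative pair \emph{agrees} with $\Pi$ when its members are in different coalitions, and any other pair agrees when they are in the same coalition. Let $A_v(\Pi)$ be the total weight of the agreeing pairs, and let $C_v$ be the total weight of the negative pairs. For $\alpha\in[0,1]$, a partition $\Pi^0$ is an \emph{$\alpha$-approximation} if $A_v(\Pi^0)\geq\alpha A_v(\Pi)$ for every partition $\Pi$.

\section{Stability and Welfare under Pairwise Allocation}

\subsection{The main theorem}

\begin{theorem}[Convergence and welfare guarantee, after \cite{Hasan}]\label{thm:main}
Let $v$ be a symmetric pairwise allocation.
\begin{enumerate}
\item[(a)] Every move changes $A_v$ and the mover's utility by the same amount. Strict better responses, made in any order from any partition, reach a Nash-stable partition after finitely many moves.
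\item[(b)] Let $v$ be weakly budget feasible, and let $\widehat\Pi$ be reached from an $\alpha$-approximation $\Pi^0$ by zero or more strict better responses. Then for every partition $\Pi^\star$, and in particular for a welfare-optimal one,
\begin{equation}\label{eq:bound}
\SW(\widehat\Pi)\geq\alpha\SW(\Pi^\star)-\alpha R_v(\Pi^\star)-2(1-\alpha)C_v.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Among the pairs containing $i$, let $a_i(\Pi)$ be the total weight of the agreeing ones and $c_i$ that of the negative ones. If $i$ is alone, then $a_i(\Pi)=c_i$. Each coalition partner $j$ adds $v_{ij}$ to this total, because a nonnegative pair starts to agree and a negative pair ceases to. Thus
\begin{equation}\label{eq:identity}
a_i(\Pi)=c_i+U_i(\Pi).
\end{equation}

(a) A move by $i$ affects only pairs containing $i$. It therefore changes $A_v$ by the change in $a_i$, which by \eqref{eq:identity} is the change in $U_i$. So strict better responses never revisit any of the finitely many partitions, and they run out at a Nash-stable one.

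(b) Each pair has two members, so summing \eqref{eq:identity} over $i$ gives $2A_v=2C_v+\SW-R_v$ at every partition. Using in turn $R_v(\widehat\Pi)\geq0$, part (a), and the choice of $\Pi^0$,
\[
2C_v+\SW(\widehat\Pi)
\geq2A_v(\widehat\Pi)
\geq2A_v(\Pi^0)
\geq2\alpha A_v(\Pi^\star)
=\alpha\bigl(2C_v+\SW(\Pi^\star)-R_v(\Pi^\star)\bigr).
\]
This is \eqref{eq:bound}.
\end{proof}

Theorem~6.5 of \cite{Hasan} is the case in which $\widehat\Pi$ is the final partition and $\Pi^\star$ is welfare optimal.

\subsection{Exact potential and efficiency as consequences}

The potential of \cite{Hasan} is $P_v=\frac12\sum_iU_i$. It was not needed above, and the results about it now follow from the theorem.

\begin{corollary}[Exact potential and additive guarantee {\cite[Theorems~5.3 and~5.8]{Hasan}}]\label{cor:additive}
Every move changes $P_v$ and the mover's utility by the same amount, and every maximizer $\Pi^P$ of $P_v$ is Nash stable. If $v$ is weakly budget feasible, then $\SW(\Pi^P)\geq\SW(\Pi^\star)-R_v(\Pi^\star)$ for every partition $\Pi^\star$.
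\end{corollary}

\begin{proof}
Summing \eqref{eq:identity} gives $P_v=A_v-C_v$. Apply part (a), and then part (b) with $\alpha=1$ and $\widehat\Pi=\Pi^0=\Pi^P$.
\end{proof}

In particular, if all slacks vanish, some welfare-optimal partition is Nash stable. More generally, suppose that $v$ is weakly budget feasible and that a welfare-optimal $\Pi^\star$ has $\SW(\Pi^\star)>0$ and $R_v(\Pi^\star)\leq\delta\SW(\Pi^\star)$ with $\delta<1$. Then the \emph{price of stability}, the optimal welfare divided by the best Nash-stable welfare, is at most $1/(1-\delta)$. These are Corollaries~5.9 and~5.12 of \cite{Hasan}.

\begin{remark}[Destination consent]
Suppose that an improving move is allowed only if it harms no member of the destination coalition. Allowed moves are still strict better responses. Hence they run out, at what is by definition an individually stable partition, and part (b) applies to that partition too.
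\end{remark}

\subsection{Tightness}

The instance attaining \eqref{eq:bound} in \cite[Proposition~6.6]{Hasan} has zero slack, $\alpha\geq1/2$, and some coalitions of negative surplus. Hasan suggests that excluding negative surplus might give a stronger guarantee. Wherever the bound is positive, no improvement in terms of the same parameters is possible.

\begin{proposition}[Tightness for all parameters]\label{prop:tight}
Let $\alpha\in(0,1]$ and $w,\rho,C\geq0$ satisfy
\[
g:=\alpha(w-\rho)-2(1-\alpha)C>0.
\]
There is a weakly budget-feasible instance with $W\geq0$ and $C_v=C$ in which a welfare-optimal partition has welfare $w$ and slack $\rho$, while a Nash-stable $\alpha$-approximation has welfare exactly $g$.
\end{proposition}

\begin{proof}
Put $h=w-\rho$, so that $0<g\leq h$, and choose an integer $m\geq\max\{2,h/g\}$. Let $K$ consist of $m$ disjoint couples. Give each couple the value $g/(2m)$, and give each of the other $2m(m-1)$ pairs in $K$ the value
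\[
t=\frac{h-g}{4m(m-1)}.
\]
The values in $K$ sum to $h/2$, and $h\leq mg$ gives $2t\leq g/(2m)$. Add two participants $x,y$ with $v_{xy}=-C$ and value zero toward all of $K$. Define
\[
W(K)=h+\rho,
\qquad
W(S)=\max\Bigl\{0,\sum_{i\in S}U_i(S)\Bigr\}\quad\text{for }S\neq K.
\]
Then $W\geq0$, $C_v=C$, and $v$ is weakly budget feasible.

No partition has welfare above twice the total positive weight plus $\rho$, which is $w$. The partition $\Pi^\star=\{K,\{x\},\{y\}\}$ attains $w$ with slack $\rho$. Every pair of nonzero weight agrees with it, so the maximum agreement is $h/2+C$.

Let $\widehat\Pi$ consist of the $m$ couples, $\{x\}$, and $\{y\}$. Its welfare is $g$, and its agreement is $g/2+C=\alpha(h/2+C)$. A member of a couple has utility $g/(2m)$ and would obtain $2t$ or $0$ by moving. Each of $x,y$ has utility $0$ and would obtain $0$ or $-C$. Hence $\widehat\Pi$ is Nash stable.
\end{proof}

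The discussion after \cite[Proposition~5.13]{Hasan} leaves open whether the bound $1/(1-\delta)$ improves under the stronger hypothesis
\begin{equation}\label{eq:coalition}
0\leq r_v(S)\leq\delta W(S)\qquad\text{for all nonempty }S.
\end{equation}
It does not. It suffices to take the instance of that proposition and move its slack from $\{3\}$ to $\{1,2\}$.

\begin{proposition}[Tightness under coalition-level slack]\label{prop:coalition}
For $\delta\in(0,1)$ and $\epsilon\in(0,\delta/2)$, some three-participant instance satisfies \eqref{eq:coalition} and has price of stability $1/(1-\delta+2\epsilon)$.
\end{proposition}

\begin{proof}
Let $v_{12}=(1-\delta)/2$ and $v_{13}=v_{23}=\epsilon/2$. Set $W(\{1,2\})=1$, and set $W(S)=\sum_{i\in S}U_i(S)\geq0$ for all other $S$. The only nonzero slack is $r_v(\{1,2\})=\delta$, so \eqref{eq:coalition} holds. The optimal welfare is $1$, attained by $\{\{1,2\},\{3\}\}$. Every partition other than $\{\N\}$ has a lone participant, who gains by joining another coalition. Thus $\{\N\}$ is the only Nash-stable partition, and its welfare is $1-\delta+2\epsilon$.
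\end{proof}

\section{Scope of the Simplification Claim}

The proof in \cite{Hasan} is already elementary, and ours is also a potential argument. What changes is the number of steps and of auxiliary quantities. In the numbering of \cite{Hasan}, the original proof computes the change in $P_v$ under a move (Theorem~5.3), deduces termination (Corollary~5.5), splits welfare into $2P_v$ and slack (equation~(34)), and relates $P_v$ to $A_v$ (Proposition~6.3). It then transfers monotonicity from $P_v$ to $A_v$ (Proposition~6.4), converts the resulting guarantee back into one on $P_v$ and its maximum, and finally passes to welfare.

The proof of Theorem~\ref{thm:main} assumes none of these statements. Identity \eqref{eq:identity} replaces the three separate calculations. Because the argument stays with $A_v$ throughout, the second potential, its maximum, and the two conversions disappear. The three inequalities that remain are one use each of affordability, improving moves, and the quality of the initial partition.

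The tests for budget feasibility in \cite[Theorem~5.1 and Proposition~6.1]{Hasan} and the experiments are independent of the main theorem and are not revisited. As in \cite{Hasan}, no polynomial bound on the number of moves is claimed. Finding a Nash-stable partition in these games is PLS-complete \cite{GS}.

\section{Conclusion}

Under a symmetric pairwise allocation, each participant is in effect maximizing the weight of its own agreeing pairs. This fact yields convergence and Hasan's welfare guarantee in a few lines. The guarantee holds at every stage of the dynamics and is exact in the worst case whenever it is positive. Improving it there requires information beyond the optimal welfare, its slack, the approximation factor, and the total negative weight.

\end{document}
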